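# When Is the Parameter $k$ Negligible? Sharp Rates for Data Shapley Interactions of KNN Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** KNN surrogates make exact data valuation affordable, but they require a choice of the number of neighbors $k$. Experiments with the STI-KNN algorithm suggest that this choice hardly affects the pair-interaction matrix. In this paper, we prove this and show that it is special to pairs. For $n$ train points and $t$ test points drawn from overlapping classes, we determine, up to constant factors, how far from 1 the correlation is between the Shapley–Taylor interactions at two values of $k$. The result covers every order up to $k+1$ and every relative growth of $n$ and $t$. For pairs, the gap is $1/(t+\log n)+1/n$. For ordinary Shapley values, it vanishes if and only if $t\gg n/\log^2 n$, and for triples if and only if $t\gg n/\log n$. From order four on, it never vanishes. We also identify the limit of the pair matrix and the leading constant of its gap.

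## 1 Introduction

Data valuation divides the test score of a model among its train points. Shapley values give one number to each point [5]. The Shapley–Taylor interaction index (STI) also gives numbers to pairs and larger groups [11].

**KNN-Shapley and STI-KNN.** Jia et al. [7] compute the exact Shapley values of a KNN model by a recursion over the sorted train points. Belaid, ElMekki, Rabus and Hüllermeier [1] found the corresponding recursion for pairs, STI-KNN, which returns the whole interaction matrix in time $\mathcal O(tn^2)$.

**The role of $k$.** Belaid et al. report that the matrices for any two values of $k$ between 3 and 20 have Pearson correlation above $0.99$ on all their datasets. They also argue that the standard deviation of the entries is proportional to $1/k$. Wang and Jia [12] remark that mislabel detection with KNN-Shapley is fairly robust to $k$. These robustness findings are empirical. They do not say how much test data is needed, or whether other orders of interaction behave in the same way.

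**Statistical analysis of data values.** Ghorbani et al. [4] define data values relative to a distribution, Kwon and Zou [8] study the noise in marginal contributions, and Shen et al. [9] study how KNN-Shapley reacts to changes in the validation set. These works concern single points. We know of no earlier rate for the correlation across $k$, and of no population limit for the interaction matrix.

We ask at which orders, and for which test sizes, $k$ is negligible. We make three contributions.

- Theorem 1 gives matching upper and lower bounds on the correlation gap. Among the orders up to $k+1$, order two is the only one at which the gap vanishes however slowly the test set grows.
- Theorem 2 identifies the limit of the rescaled STI-KNN matrix, a kernel that does not involve $k$.
- Theorem 3 gives the leading constant of the gap for pairs.

## 2 Setting and Notation

### 2.1 Valuation function of the KNN model

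The train points are $Z_i=(X_i,Y_i)$ for $i\in N=\{1,\dots,n\}$. The test points are $(X'_p,Y'_p)$ for $1\le p\le t$. Features lie in Euclidean space $\mathbb R^d$ and labels in a finite set.

- $r_x(i)$ is the rank of $i$ by distance from $x$, the nearest point having rank 1. We put $r_x(Q)=\max_{i\in Q}r_x(i)$ and $r_p=r_{X'_p}$.
- $N_{p,m}=\{i: r_p(i)\le m\}$.
- $z_{p,m}$ is 1 if the train point of rank $m$ has label $Y'_p$, and 0 otherwise. We set $z_{p,n+1}=0$ and omit $p$ when it is clear.

As in [1,7], the valuation function is $v=\frac1t\sum_p u_p$. Here $k\,u_p(S)$ counts the points with label $Y'_p$ among the $\min(k,|S|)$ points of $S$ nearest to $X'_p$.

### 2.2 Shapley–Taylor interaction of order $q$

For $Q\subseteq N$, let $\delta_Qv(S)=\sum_{U\subseteq Q}(-1)^{|Q\setminus U|}v(S\cup U)$. For $|Q|=q$, the STI of order $q$ is [11]
$$\phi_Q=\frac qn\sum_{S\subseteq N\setminus Q}\binom{n-1}{|S|}^{-1}\delta_Qv(S).$$
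It satisfies the efficiency identity
$$\sum_{|Q|=q}\phi_Q+\sum_{1\le |U|<q}\delta_Uv(\emptyset)=v(N)-v(\emptyset).\tag{1}$$

Let $\Phi^k=(\phi_Q)_{|Q|=q}$ be the array obtained with parameter $k$. For $q=1$ it lists the Shapley values. For $q=2$ it is the upper triangle of the STI-KNN matrix.

We use the Euclidean norm on arrays and write $A^\circ$ for $A$ minus its mean entry. For two parameters $k<l$, the Pearson correlation is
$$\rho_q=\frac{\langle\Phi^{k\circ},\Phi^{l\circ}\rangle}{\|\Phi^{k\circ}\|\,\|\Phi^{l\circ}\|}.$$

**Example.** Take $q=2$, $t=1$ and four sorted train points with $z=(1,0,1,0)$. For $k=1$, we get $\phi_{12}=1/3$ and $\phi_{13}=\phi_{23}=-2/3$. For $l=2$, these three entries equal $-1/6$. The other entries are zero in both cases, and $\rho_2=1/\sqrt5$. So a high correlation does not follow from the recursion alone.

**Main terms.** We leave out the diagonal entries $v(\{i\})$. They are exactly proportional to $1/k$, so they would only mask the question.

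### 2.3 Data model

All $n+t$ points are i.i.d. copies of $(X,Y)$. The law $\mu$ of $X$ has a density $f$, so distances are almost surely distinct. Let $\eta_y(x)=\mathbb P(Y=y\mid X=x)$.

**Overlap assumption.** There are two labels, called 1 and 2, a ball $G=B(x_0,3R_0)$ and $c_0>0$ such that, on $G$,
$$c_0\le f\le 1/c_0,\qquad \eta_2\ge c_0,\qquad \eta_1-\eta_2\ge c_0 .$$
Nothing more is required outside $G$. Two concentric circles or two moons with Gaussian noise satisfy the assumption.

**Asymptotic notation.** We write $A_n\gtrsim_P B_n$ if for each $\varepsilon>0$ there is $c>0$ with $\mathbb P(A_n\ge cB_n)\ge1-\varepsilon$ for all large $n$. We write $A_n\asymp_P B_n$ if this holds in both directions.

## 3 Results

### 3.1 Correlation rates

**Theorem 1.** *Fix $1\le k<l$ and $1\le q\le k+1$. Assume overlap, and let $n\to\infty$ and $t=t(n)\to\infty$. Then*
$$1-\rho_q\ \asymp_P\ \begin{cases}\dfrac{n+t}{n+t\log^2n},&q=1,\\[2mm] \dfrac1{t+\log n}+\dfrac1n,&q=2,\\[2mm] \dfrac{n+t}{n+t\log n},&q=3,\\[2mm] 1,&q\ge4.\end{cases}$$
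*In particular, in probability, $\rho_2\to1$ always, $\rho_1\to1$ if and only if $t\log^2 n/n\to\infty$, and $\rho_3\to1$ if and only if $t\log n/n\to\infty$.*

The proof is in Appendix A.

**Explaining the rates.** Put $\Psi^k=\Phi^k$ for $q=1$ and $\Psi^k=-k\Phi^k$ for $q\ge2$. This does not change $\rho_q$. Let $D=\Psi^k-\Psi^l$, and define $a$ and $b$ as follows.

| | $q=1$ | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|---|
| $a$ | $1$ | $\log n$ | $1$ | $1$ |
| $b$ | $\log^2n/n$ | $1$ | $\log n/n$ | $1/n$ |

The squared norm of the array has scale $a$ for one test point and scale $b$ for an infinite test set. For $D$, the two scales are $1$ and $1/n$ at every order. Set
$$s=\frac at+b,\qquad s_0=\frac1t+\frac1n .$$
Theorem 1 says that $1-\rho_q\asymp_P s_0/s$. The link with norms comes from two elementary facts about angles:
$$1-\rho_q\le\frac{2\|D^\circ\|^2}{\|\Psi^{l\circ}\|^2},\qquad 1-\rho_q^2=\min_\lambda\frac{\|\Psi^{k\circ}-\lambda\Psi^{l\circ}\|^2}{\|\Psi^{k\circ}\|^2}.\tag{2}$$

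### 3.2 Analysis of the Data Interaction matrix

In this subsection $q=2$. Theorems 2 and 3 are proved in Appendix B.

**The matrix has a limit that does not involve $k$.** Let $F_x(x')=\mu(B(x,|x-x'|))$. Take independent samples $(X,Y)$ and $(\tilde X,\tilde Y)$, independent of $Z_1,Z_2$. Let $(X_*,Y_*)$ be whichever of $Z_1,Z_2$ is farther from $X$, and put $F=F_X(X_*)$. Define
$$W(Z_1,Z_2)=\mathbb E\left[\frac{\mathbf 1\{Y_*=Y\}}{F}-\frac{\mathbf 1\{\tilde Y=Y,\ F_X(\tilde X)>F\}}{F_X(\tilde X)^2}\ \middle|\ Z_1,Z_2\right].\tag{3}$$

**Theorem 2.** *Assume only that $\mu$ has a density.*

*(a) For all $n,t$ and $k<l$, with a constant $C_d$ depending only on $d$,*
$$\mathbb E\|k\Phi^k-l\Phi^l\|^2\le C_d\left(\frac{1+\log(l/k)}t+\frac ln\right).$$

*(b) The kernel $W$ is square integrable. If $k$ is fixed and $t/\log n\to\infty$, then*
$$\mathbb E\sum_{i<j}\Big(k\,\phi_{ij}+\frac2nW(Z_i,Z_j)\Big)^2\to0 .$$

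**The gap has an explicit leading constant.** Let $\tau=\mathbb E[\eta_Y(X)(1-\eta_Y(X))]$ and
$$\kappa(k,l)=\sum_{j>k}\frac{m_j(m_j+1)}{(j+1)j(j-1)},\qquad m_j=\min(j,l)-k .$$

**Theorem 3.** *Fix $k<l$. Assume overlap and that each $\eta_y$ is continuous $\mu$-almost everywhere. Then $\tau>0$ and $\operatorname{Var}W>0$. If $t\to\infty$ and $t/n\to0$, then*
$$1-\rho_2=\frac{\kappa(k,l)+o_P(1)}{2\log n+t\operatorname{Var}(W)/\tau}.$$

**The standard deviation is asymptotically proportional to $1/k$.** In the setting of Theorem 1, the ratio $k\|\Phi^{k\circ}\|/(l\|\Phi^{l\circ}\|)$ tends to 1 in probability.

*Proof.* It differs from 1 by at most $\|D^\circ\|/\|\Psi^{l\circ}\|$, which is $O_P(\sqrt{s_0/s})$ by (10) below. ∎

The proportionality stated in [1] is not exact. In the example of Section 2.2, this ratio is $\sqrt5$.

## 4 Discussion: Examples of Test Set Sizes

The table gives the order of $1-\rho_q$ in three regimes.

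| Test size | Shapley values | Pairs | Triples | $q\ge4$ |
|---|---|---|---|---|
| $t\asymp n$ | $1/\log^2n$ | $1/n$ | $1/\log n$ | $1$ |
| $t\asymp\sqrt n$ | $1$ | $1/\sqrt n$ | $1$ | $1$ |
| $t\asymp\log n$ | $1$ | $1/\log n$ | $1$ | $1$ |

*Pairs are more stable than single points.* With a fixed train/test split, the gap decays polynomially for pairs and only logarithmically for Shapley values. An entry 1 means that the correlation stays away from 1. It need not be small.

*The observed value 0.99.* The extreme parameters in [1] give $\kappa(3,20)\approx1.20$. To first order, Theorem 3 puts their correlation above $0.99$ once $2\log n+t\operatorname{Var}(W)/\tau$ exceeds about 120.

*Stability comes from distant points.* For an infinite test set, consider the contribution to each pair from the test points that have both of its members among their $\varepsilon n$ nearest neighbors. Appendix B.1 shows that this part of the matrix has expected squared norm $O(\varepsilon)$, while the whole has squared norm of order 1. Most of the matrix thus comes from ranks far beyond $k$.

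## 5 Conclusions and Future Work

The insensitivity of STI-KNN to $k$ holds for any law with a density and overlapping classes, and we have found its rate. It carries over to Shapley values and triples only for nearly linear test sizes, and it fails from order four on.

Our bounds are for fixed dimension, and their constants can grow exponentially with $d$. High-dimensional features, discrete features and orders above $k+1$ remain open.

## References

1. Belaid, M.K., ElMekki, D., Rabus, M., Hüllermeier, E.: Optimizing Data Shapley interaction calculation from $\mathcal O(2^n)$ to $\mathcal O(tn^2)$ for KNN models. arXiv:2304.01224 (2023)
2. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. **9**, 323–375 (2005)
3. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
4. Ghorbani, A., Kim, M., Zou, J.: A distributional framework for data valuation. In: ICML (2020)
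5. Ghorbani, A., Zou, J.: Data Shapley: equitable valuation of data for machine learning. In: ICML (2019)
6. Hoeffding, W.: A class of statistics with asymptotically normal distribution. Ann. Math. Stat. **19**, 293–325 (1948)
7. Jia, R., et al.: Efficient task-specific data valuation for nearest neighbor algorithms. arXiv:1908.08619 (2019)
8. Kwon, Y., Zou, J.: Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. In: AISTATS (2022)
9. Shen, Y., Yang, Z., Liu, H.: Validation-induced Shapley shifts: how validation structure distorts data valuation. arXiv:2607.03675 (2026)
10. Stone, C.J.: Consistent nonparametric regression. Ann. Stat. **5**, 595–620 (1977)
11. Sundararajan, M., Dhamdhere, K., Agarwal, A.: The Shapley Taylor interaction index. In: ICML (2020)
12. Wang, J.T., Jia, R.: A note on "Efficient task-specific data valuation for nearest neighbor algorithms". arXiv:2304.04258 (2023)

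## A Lemmas and Proof of Theorem 1

Section A.1 gives exact formulas, and A.2 bounds norms from above. Section A.3 splits a squared norm into two nonnegative parts, which A.4 and A.5 bound from below. Section A.6 combines these steps.

**Simplified notation.** Positive constants $c,C$ may change from line to line and never depend on $n$ or $t$. Let $\theta=\max(1,q-1)$ and, for $m\ge q$,
$$h_k(m)=\frac1{\max(k,m)}\quad(q=1),\qquad h_k(m)=\frac{(m-k)_+}{\binom mq}\quad(q\ge2).$$
For a weight $g:\{q,\dots,n\}\to\mathbb R$, with $r=r_p(Q)$, define
$$\Xi_p[g](Q)=\sum_{m=r}^n(z_m-z_{m+1})g(m)=z_rg(r)+\sum_{m=r+1}^nz_m\big(g(m)-g(m-1)\big).\tag{4}$$
Let $\Xi[g]=\frac1t\sum_p\Xi_p[g]$. A bar denotes the expectation over a test point given the training set, as in $\bar\Xi[g]$. We omit $g$ when it is clear.

### A.1 Proof of the exact formulas

The cases $q=1$ and $q=2$ of the first lemma are the recursions of [7] and [1].

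**Lemma 1 (Closed form).** *If $q\le k+1$, then $\Psi^k=\Xi[h_k]$.*

*Proof.* Summation by parts gives
$$k\,u_p(S)=\sum_{m=1}^n(z_m-z_{m+1})\min(k,|S\cap N_{p,m}|).$$
In the game $S\mapsto\min(k,|S\cap N_{p,m}|)$, the index $\phi_Q$ vanishes unless $Q\subseteq N_{p,m}$. By symmetry it is the same for all such $Q$. The game is additive on sets of size at most $q-1\le k$. By (1), its indices therefore sum to $\min(k,m)$ if $q=1$, and to $\min(k,m)-m$ if $q\ge2$. Divide by $\binom mq$ and use linearity. ∎

**Lemma 2 (Orthogonal expansion).** *Fix a test point $p$. Put*
$$w_j=\frac q{(j+1)\binom jq},\qquad S_j[g]=\sum_{m=q}^j(z_m-z_{m+1})\binom mq g(m).$$
*Then $\langle\Xi_p[g]^\circ,\Xi_p[g']^\circ\rangle=\sum_{j=q}^{n-1}w_jS_j[g]S_j[g']$.*

*Proof.* We use contrasts of Helmert type. Let $U_m(Q)=\mathbf 1\{Q\subseteq N_{p,m}\}/\binom mq$. Then $\langle U_m,U_{m'}\rangle=1/\binom{\max(m,m')}q$. So the arrays $U_j-U_{j+1}$ are orthogonal to each other and to the constant array $U_n$, and their squared norms are $w_j$. Substitute $U_m=U_n+\sum_{j=m}^{n-1}(U_j-U_{j+1})$ into $\Xi_p=\sum_m(z_m-z_{m+1})\binom mqg(m)U_m$. This gives $\Xi_p^\circ=\sum_jS_j(U_j-U_{j+1})$. ∎

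### A.2 Proof of the upper bounds

**Lemma 3 (Shared neighbors).** *Let $e\ge0$ be nonincreasing and $H_p(Q)=e(r_p(Q))$. With $m,m'$ ranging over the powers of two in $[1,n]$,*
$$\|H_p\|^2\le\sum_{r\le n}r^{q-1}e(r)^2,\qquad \mathbb E\|\bar H\|^2\le\frac Cn\sum_{m,m'}e(m)e(m')\,mm'\min(m,m')^{q-1},$$
*where $C$ depends only on $d$ and $q$.*

*Proof.* At most $r^{q-1}$ sets $Q$ have $r_p(Q)=r$. This gives the first bound.

For the second we use Stone's lemma [10,3]: in a finite subset of $\mathbb R^d$ with distinct distances, a point is among the $m$ nearest neighbors of at most $C_dm$ others.

Fix $i$ and let $\mathcal S=\{X_1,\dots,X_n,X'_2\}$. If $i\in N_{1,m}$, then $X_i$ is among the $m+1$ points of $\mathcal S$ nearest to $X'_1$. This last event has probability at most $(m+1)/(n+1)$, and it is invariant under permutations of the $n$ points of $\mathcal S\setminus\{X_i\}$. Given this event, exchangeability and Stone's lemma bound the probability of $i\in N_{2,m'}$ by $C_dm'/n$. Summing over $i$,
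$$\mathbb E|N_{1,m}\cap N_{2,m'}|\le2C_d\,mm'/n .$$

Now $H_p(Q)\le\sum_me(m)\mathbf 1\{Q\subseteq N_{p,2m}\}$, with $m$ ranging over powers of two. The number of sets $Q\subseteq N_{1,2m}\cap N_{2,2m'}$ is at most $|N_{1,2m}\cap N_{2,2m'}|\,(2\min(m,m'))^{q-1}$. Since $\mathbb E\|\bar H\|^2=\mathbb E\langle H_1,H_2\rangle$, the bound follows. ∎

Call a nonincreasing function $e$ an *envelope* of $g$ if $|g(r)|+\sum_{m>r}|g(m)-g(m-1)|\le e(r)$ for all $r\geq q$. By (4), we then have $|\Xi_p[g]|\le H_p$ entrywise. Say that $g$ has *size* $(\alpha,\beta)$ if it has an envelope with $\|H_p\|^2\le C\alpha$ and $\mathbb E\|\bar H\|^2\le C\beta$. In that case
$$\mathbb E\|\Xi[g]\|^2\le C(\alpha/t+\beta).\tag{5}$$

For $m>l$, the weights $h_k$, $h_l$ and $h_k-h_l$ are rational functions of $m$, so they are eventually monotone. The first two have envelope $Cr^{-\theta}$, and the third has envelope $Cr^{-\theta-1}$.

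For $e(r)=r^{-\theta}$, the term of the double sum in Lemma 3 is $1$ if $q=1$, and $\min(m,m')\max(m,m')^{2-q}$ if $q\ge2$. For $e(r)=r^{-\theta-1}$, it is at most $1/\max(m,m')$. Summing gives:
$$h_k\text{ and }h_l\text{ have size }(a,b),\qquad h_k-h_l\text{ has size }(1,1/n).\tag{6}$$

### A.3 Proof of the norm decomposition

**Lemma 4 (Splitting).** *If $g$ has size $(\alpha,\beta)$ with $\beta=o(\alpha)$, and $t\to\infty$, then*
$$\|\Xi^\circ\|^2=\frac1{t^2}\sum_p\|\Xi_p^\circ\|^2+\|\bar\Xi^\circ\|^2+o_P(\alpha/t+\beta).$$

*Proof.* Write $\mathbb E'$ for expectation given the training set, and $\mathbf e$ for the positive constant array of norm 1. For two weights $g,g'$ with envelope arrays $H,H'$,
$$\mathbb E'|\langle\Xi_1[g]^\circ,\Xi_2[g']^\circ\rangle|\le\langle\bar H,\bar H'\rangle+\langle\bar H,\mathbf e\rangle\langle\bar H',\mathbf e\rangle\le2\|\bar H\|\|\bar H'\|.\tag{7}$$
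Let $\Pi_{pp'}=\langle\Xi_p^\circ,\Xi_{p'}^\circ\rangle$. Since $|\Pi_{12}|\le C\alpha$, (7) gives $\mathbb E\,\Pi_{12}^2\le C\alpha\beta$.

Given the training set, the average $\mathcal U$ of $\Pi_{pp'}$ over $p\ne p'$ is a U-statistic with mean $\|\bar\Xi^\circ\|^2=O_P(\beta)$. By Hoeffding's formula [6], its conditional variance is at most
$$\frac4t\,\mathbb E'\langle\Xi_1^\circ,\bar\Xi^\circ\rangle^2+\frac2{t(t-1)}\,\mathbb E'\Pi_{12}^2 .$$
The matrix $\mathbb E'[\Xi_1^\circ\otimes\Xi_1^\circ]$ has Frobenius norm $(\mathbb E'\Pi_{12}^2)^{1/2}$, which bounds its operator norm. The variance is therefore
$$O_P\big(\beta\sqrt{\alpha\beta}/t+\alpha\beta/t^2\big)=o_P\big((\alpha/t+\beta)^2\big).$$
Finally, $\|\Xi^\circ\|^2=t^{-2}\sum_p\|\Xi_p^\circ\|^2+(1-1/t)\,\mathcal U$. ∎

### A.4 Proof of the lower bound for individual test points

Let $M=\lfloor n/\log n\rfloor$. Let $\mathcal F$ be generated by all features and all test labels. For test point $p$, put $T_p=\sum_{j=q}^{M-1}w_jS_j[g]^2\le\|\Xi_p^\circ\|^2$.

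**Lemma 5 (Averaging).** *If $g$ has size $(\alpha,\beta)$ and $t\to\infty$, then*
$$\frac1t\sum_pT_p=\frac1t\sum_p\mathbb E[T_p\mid\mathcal F]+o_P(\alpha)\ \ge\ c\sum_{j=q}^{M-1}j^{q-1}g(j)^2-o_P(\alpha),$$
*where $c$ does not depend on $g$.*

*Proof.* Since $M/n\to0$, the distance from $X'_p$ to its $M$-th neighbor tends to 0 in probability. Hence $\mathbb P(N_{1,M}\cap N_{2,M}\ne\emptyset)\to0$.

Given $\mathcal F$, the train labels are independent, and $T_p\in[0,C\alpha]$ depends only on the labels in $N_{p,M}$. So the expected conditional variance of $\frac1t\sum_pT_p$ is at most $C\alpha^2(1/t+o(1))$. This proves the equality.

With probability tending to 1, a fixed positive fraction of the test points have label 1 and all their $M$ nearest neighbors in $G$. For these points and $j<M$, we have $\operatorname{Var}(z_{j+1}\mid\mathcal F)\ge c$. The coefficient of $z_{j+1}$ in $S_j$ is $-\binom jqg(j)$. Thus $w_j\mathbb E[S_j^2\mid\mathcal F]\ge cj^{q-1}g(j)^2$. ∎

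### A.5 Proof of the lower bound for the mean array

Let $I$ be the set of train points with $X_i\in B(x_0,R_0)$ and $Y_i\in\{1,2\}$. For $i\in I$, let $V_i$ be the change in $\bar\Xi[g]$ when $Y_i$ is switched from 2 to 1. By (4), $V_i$ depends only on the train features. With $\sigma=\eta_1-\eta_2$, for $Q\ni i$,
$$V_i(Q)=\int\sigma(x)\,\mathbf 1\{r_x(i)=r_x(Q)\}\,g(r_x(i))\,\mu(dx).\tag{8}$$
Put $\nu_i=\big(\sum_{Q\ni i}V_i^\circ(Q)^2\big)^{1/2}$.

**Lemma 6 (Label switches).** *If $g$ has size $(\alpha,\beta)$, then*
$$\sqrt{qn}\,\|\bar\Xi^\circ\|\ge c_0^2\sum_{i\in I}\nu_i-O_P(\sqrt\beta).$$

*Proof.* Condition on the train features, the set $I$ and the labels outside $I$. Expectations in this proof are conditional. Let $\chi_i$ be the centered indicator of $Y_i=1$. The $\chi_i$, $i\in I$, are independent and satisfy $c_0\le|\chi_i|\le1$. Moreover $\bar\Xi^\circ$ equals a fixed array plus $\sum_i\chi_iV_i^\circ$.

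Choose unit arrays $A_i$ supported on $\{Q\ni i\}$ with $\langle A_i,V_i^\circ\rangle=\nu_i$. Each $Q$ lies in at most $q$ supports, so $\sum_i\langle A_i,\bar\Xi^\circ\rangle^2\le q\|\bar\Xi^\circ\|^2$. Write $\langle A_i,\bar\Xi^\circ\rangle=\chi_i\nu_i+\zeta_i$, where $\zeta_i$ is an affine function of the $\chi_j$ with $j\ne i$. By Cauchy–Schwarz,
$$\sqrt{qn}\,\|\bar\Xi^\circ\|\ge\sum_i\chi_i\langle A_i,\bar\Xi^\circ\rangle\ge c_0^2\sum_i\nu_i+\sum_i\chi_i\zeta_i .$$
The monomials $\chi_i$ and $\chi_i\chi_j$ ($i<j$) are orthogonal, and each occurs in at most two terms of the last sum. Therefore
$$\mathbb E\Big(\sum_i\chi_i\zeta_i\Big)^2\le2\sum_i\mathbb E\zeta_i^2\le2\sum_i\mathbb E\langle A_i,\bar\Xi^\circ\rangle^2\le2q\,\mathbb E\|\bar\Xi^\circ\|^2 .$$
The unconditional mean of the right side is at most $C\beta$. ∎

**Lemma 7 (Effect of a switch).**

*(a) If $q\le3$ and $g\in\{h_k,h_l\}$, then $\sum_{i\in I}\nu_i\ge c\sqrt{nb}$ with probability tending to 1.*

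*(b) Fix $r_0\ge q$, $K\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$, the bound $\sum_{i\in I}\nu_i\ge c$ holds simultaneously for all $g=\lambda_1h_k+\lambda_2h_l$ with $|\lambda_1|,|\lambda_2|\le K$ and*
$$g(r)=0\ \ (r<r_0),\qquad g(r_0)\ge\frac1K,\qquad |g(r)|\le e_*(r):=K\Big(\frac1{r^2}+\frac1{r\log n}\Big).$$

*Proof.* Let $\mathcal K$ be the cone of nonzero vectors at angle less than $\pi/6$ from the first basis vector. If $x,y\in\mathcal K$ and $|y|\le|x|$, then $|x-y|<|x|$. We call this the cone property.

For a class of sets of finite VC dimension, the relative Vapnik–Chervonenkis inequality [2, Sect. 5] states that, with probability tending to 1, the empirical measure satisfies
$$|\mu_n(A)-\mu(A)|\le C\Big(\sqrt{\mu(A)\log n/n}+\log n/n\Big)$$
for every $A$ in the class. Apply it to balls and to their intersections with translates of $\mathcal K$. Let $\mathcal E$ be the event that it holds and that $|I|\ge cn$. Then $\mathbb P(\mathcal E)\to1$.

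For $i\in I$ and $x\in\mathbb R^d$, write $\delta=|x-X_i|$. If $\delta\le R_0$, then $B(x,\delta)\subseteq G$. If $\delta>R_0$, then $B(x,\delta)$ contains a ball of radius $R_0$ inside $G$, so $r_x(i)\ge cn$ on $\mathcal E$.

The entries of $\Xi_p[h_k]$ sum to $\sum_{m>k}z_m$ for $q\ge2$, and to $\frac1k\sum_{m\le k}z_m$ for $q=1$. So the mean entry of $V_i$ is $O(n^{-q})$. On $\mathcal E$, (8) now gives, uniformly over $Q\ni i$ and the weights in the lemma,
$$V_i^\circ(Q)=\int_{\delta\le R_0}\sigma(x)\,\mathbf 1\{r_x(i)=r_x(Q)\}\,g(r_x(i))\,\mu(dx)+O(n^{-\theta}).\tag{9}$$
On this domain $c_0\le\sigma\le1$.

**(a)** The integrand is nonnegative. On $\mathcal E$, we have $r_x(i)\asymp n\delta^d$ whenever $\log^3n\le n\delta^d\le nR_0^d$. In that range $g(r_x(i))\ge c(n\delta^d)^{-\theta}$.

Sort the train points in $X_i+\mathcal K$ by distance from $X_i$. Let $c'>0$ be small and $\log^3n\le m\le c'n$. On $\mathcal E$, the first $m$ points lie within distance $(Cm/n)^{1/d}$, with $C\ge1$. Let $Q$ consist of $i$ and $q-1$ of them. By the cone property, $r_x(i)=r_x(Q)$ for every $x\in X_i+\mathcal K$ beyond that distance. Hence
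$$V_i^\circ(Q)\ge\frac cn\int_{Cm}^{nR_0^d}y^{-\theta}\,dy-Cn^{-\theta}.$$
For $c'$ small enough, we distinguish three cases.

1. $q=1$. Taking $m=\lceil\log^3n\rceil$ gives $\nu_i\ge c\log n/n$.
2. $q=2$. Taking $m=\lfloor c'n\rfloor$ gives $m$ entries that are at least $1/n$. So $\nu_i^2\ge c/n$.
3. $q=3$. For each $m$, the $m-1$ sets whose last cone point is the $m$-th have entries at least $c/(nm)$. Summing over $m$ gives $\nu_i^2\ge c\log n/n^2$.

In each case $\nu_i^2\ge cb/n$. Since $|I|\ge cn$, the claim follows.

**(b)** We use small isolated clusters. Let $R=(L/n)^{1/d}$, where the constant $L\ge1$ is chosen last. Let $J$ be the set of $i\in I$ such that $B(X_i,R)$ contains exactly $r_0-1$ other train points, all in $(X_i+\mathcal K)\cap B(X_i,R/4)$. For large $n$,
$$\mathbb P(i\in J)\ge c\binom{n-1}{r_0-1}(cL/n)^{r_0-1}(1-CL/n)^n\ge c_L>0 .$$

A set of diameter less than $R$ contains at most $r_0$ members of $J$. So a ball of radius $R$ contains boundedly many, and changing one train point changes $|J|$ by a bounded amount. By the bounded differences inequality, $|J|\ge\frac12\mathbb E|J|$ with probability tending to 1.

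For $i\in J$, let $Q_i$ consist of $i$ and $q-1$ other points of its cluster. Split the integral (9) for $Q_i$ into three regions. The constants below do not depend on $L$.

1. $\delta<R/2$. Here $B(x,\delta)\subseteq B(X_i,R)$, so $r_x(i)\le r_0$ and the integrand is nonnegative. If also $x\in X_i+\mathcal K$ and $\delta\ge R/4$, the cone property gives $r_x(i)=r_x(Q_i)=r_0$. This region contributes at least $c_1L/n$.

2. $R/2\le\delta\le(\frac12+\gamma)R$, where $0<\gamma\le\frac12$. The contribution is at most $C\gamma L/n$ in absolute value. Fix $\gamma$ so that this is at most $c_1L/(2n)$.

3. $(\frac12+\gamma)R<\delta\le R_0$. The absolute contribution is at most $\Lambda_i$, the integral of $e_*(r_x(i))$ over the region. Here $B(x,\delta)$ contains a ball of radius $\gamma\delta$ disjoint from $B(X_i,R)$. Given $i\in J$ and its cluster, the other features are i.i.d. from $\mu$ conditioned to avoid $B(X_i,R)$. So $r_x(i)$ is at least 1 plus a $\mathrm{Bin}(n-r_0,\pi)$ variable with $\pi\ge c\delta^d$. We have $\mathbb E(1+\mathrm{Bin}(n',\pi))^{-j}\le2(n'\pi)^{-j}$ for $j=1,2$. Hence
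$$\mathbb E[\Lambda_i\mid i\in J]\le\frac Cn\int_{2^{-d}L}^{nR_0^d}\Big(\frac1{y^2}+\frac1{y\log n}\Big)dy\le\frac Cn .$$

By Markov's inequality, $\sum_{i\in J}\Lambda_i\le C\,\mathbb E|J|/(\varepsilon n)$ with probability at least $1-\varepsilon/2$. None of these events depends on $g$. For large $L$, on their intersection with $\mathcal E$,
$$\sum_{i\in I}\nu_i\ge\sum_{i\in J}V_i^\circ(Q_i)\ge\frac{\mathbb E|J|}n\Big(\frac{c_1L}4-C-\frac C\varepsilon\Big).$$
Choose $L$ so that the bracket is at least 1. The right side is then at least $c_L$. ∎

### A.6 Proof of the correlation rates

**Norms.** By (5) and (6), $\|\Psi^k\|^2$ and $\|\Psi^l\|^2$ are $O_P(s)$, and $\|D\|^2=O_P(s_0)$.

For the lower bound, take $g\in\{h_k,h_l\}$. Since $b=o(a)$, Lemma 4 applies. We have $\sum_{j<M}j^{q-1}g(j)^2\ge ca$, so by Lemma 5 the first term in Lemma 4 is at least $(c-o_P(1))a/t$. By Lemmas 6 and 7, the second term is $\gtrsim_P b$. Here we use Lemma 7(a) for $q\le3$, and Lemma 7(b) with $r_0=k+1$ or $l+1$ for $q\ge4$. Thus
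$$\|\Psi^{k\circ}\|^2\asymp_Ps,\qquad\|\Psi^{l\circ}\|^2\asymp_Ps,\qquad\|D^\circ\|^2=O_P(s_0).\tag{10}$$

**Upper bound on the gap.** By (2) and (10), $1-\rho_q=O_P(s_0/s)$.

**Lower bound on the gap.** Since $1-\rho_q\ge(1-\rho_q^2)/2$, it suffices by (2) and (10) to prove
$$\min_\lambda\|\Psi^{k\circ}-\lambda\Psi^{l\circ}\|^2\gtrsim_Ps_0 .\tag{11}$$
Write $\lambda=1+\omega\sqrt{s_0/s}$ and $g_\omega=h_k-\lambda h_l$. The minimizer satisfies $|\lambda-1|\le\|D^\circ\|/\|\Psi^{l\circ}\|$. Fix $\varepsilon>0$. By (10), there is $K$ such that, with probability at least $1-\varepsilon$ for large $n$, the minimizer has $|\omega|\le K$ and $\|\Psi^{l\circ}\|\le K\sqrt s$. On this event, $\omega\mapsto\|\Xi[g_\omega]^\circ\|/\sqrt{s_0}$ is $K$-Lipschitz.

For large $n$ we have $s_0\le s$, $as_0/s\le2$ and $bs_0/s\le s_0$. Adding the envelopes from (6) shows that $g_\omega$ has size $(1,s_0)$ for $|\omega|\le K$. So Lemma 4 applies with error $o_P(s_0)$. By splitting the sequence, we may treat two cases separately.

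1. $t\le n$, so that $s_0\le2/t$. For $q\ge2$, we have $g_\omega(k+1)=h_k(k+1)>0$. For $q=1$, we have $g_\omega(1)-g_\omega(l)=1/k-1/l$. In both cases $\sum_{j<M}j^{q-1}g_\omega(j)^2\ge c$. Lemmas 4 and 5 give $\|\Xi[g_\omega]^\circ\|^2\ge(c-o_P(1))s_0$.

2. $t>n$, so that $s_0\le2/n$. For $q\le2$, we have $|\lambda-1|\le C/\log n$. For $q\ge3$, we have $\theta\ge2$. In both cases $|g_\omega(r)|\le C(r^{-2}+(r\log n)^{-1})$. Lemma 7(b) applies, with a larger constant in place of $K$, and with $r_0=1$ for $q=1$ and $r_0=k+1$ otherwise. On its event, which has probability at least $1-\varepsilon$ and does not depend on $\omega$, Lemmas 4 and 6 give $\|\Xi[g_\omega]^\circ\|^2\ge(c-o_P(1))s_0$.

In both cases $c$ does not depend on $\omega\in[-K,K]$. Apply the bound on a finite grid of mesh $\sqrt c/(4K)$, and extend it to the interval by the Lipschitz property. With probability at least $1-2\varepsilon-o(1)$, the minimum in (11) is at least $cs_0/4$.

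Thus $1-\rho_q\asymp_Ps_0/s$. Substituting $a$ and $b$ gives the four rates. For $q=2$, we use $(1+t/n)/(t+\log n)\asymp1/(t+\log n)+1/n$. ∎

## B Proofs for the Pair-Interaction Matrix

Throughout, $q=2$. We write $\Psi_p^k=\Xi_p[h_k]$ and $D_p=\Xi_p[h_k-h_l]$.

### B.1 Proof of Theorem 2

**(a)** The weight
$$g(m)=h_k(m)-h_l(m)=\frac{2(\min(m,l)-k)_+}{m(m-1)}$$
is nonnegative and unimodal. So $2\sup_{m\ge r}g(m)$ is an envelope, and so is the larger function $e(r)=8\min\{1/\max(r,k),\ l/r^2\}$.

With an absolute constant, $\sum_rr\,e(r)^2\le C(1+\log(l/k))$. Since $\min(m,m')\le\sqrt{mm'}$, the dyadic double sum in Lemma 3 is at most $\big(\sum_mm^{3/2}e(m)\big)^2\le Cl$. Now apply (5), which does not use overlap.

**(b)** Fix the pair $\{1,2\}$ and one test point $(X,Y)$, and let $r=r_X(\{1,2\})$. Let $\xi_n$ be $n$ times the entry (4) for this pair with $g=h_k$. Let $\xi$ be the integrand of (3), averaged over $(\tilde X,\tilde Y)$ only.

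Given $X$, the variables $F_X(X_i)$ are i.i.d. uniform and are almost surely ordered like the distances. In particular $|\xi|\le1/F$. By the Glivenko–Cantelli theorem, $\max_i|r_X(i)/n-F_X(X_i)|\to0$ almost surely. Also $h_k(m)\sim2/m$ and $h_k(m)-h_k(m-1)\sim-2/m^2$. The second form of (4) and the law of large numbers give $\xi_n\to2\xi$ almost surely. Moreover $|\xi_n|\le Cn/r$.

For $0<\varepsilon\le1$, Lemma 3 with $e(r)=r^{-1}\mathbf 1\{r\le\varepsilon n\}$ gives $\mathbb E\|\bar H\|^2\le C\varepsilon$. As before, let $\mathbb E'$ integrate over the test point. By exchangeability of the pairs, and then by Fatou's lemma,
$$\mathbb E\Big(\mathbb E'\big[\tfrac nr\mathbf 1\{r\le\varepsilon n\}\big]\Big)^2\le C\varepsilon,\qquad \mathbb E\Big(\mathbb E'\big[\tfrac1F\mathbf 1\{F\le\varepsilon\}\big]\Big)^2\le C\varepsilon .\tag{12}$$
Taking $\varepsilon=1$ shows that $W=\mathbb E'\xi$ is well defined and square integrable.

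By bounded convergence, $\xi_n\mathbf 1\{r>\varepsilon n\}\to2\xi\mathbf 1\{F>\varepsilon\}$ in $L^2$. Combining this with (12) and letting $\varepsilon\to0$ gives $\mathbb E'\xi_n\to2W$ in $L^2$. By exchangeability,
$$\mathbb E\sum_{i<j}\Big(\bar\Psi^k(\{i,j\})-\frac2nW(Z_i,Z_j)\Big)^2\to0.\tag{13}$$
Finally, $\mathbb E\|\Psi^k-\bar\Psi^k\|^2\le C\log n/t$ by (6), and $\Psi^k=-k\Phi^k$. ∎

### B.2 Proof of Theorem 3

**The mean array.** By (13) and the law of large numbers for U-statistics, $\|\bar\Psi^{k\circ}\|^2\to2\operatorname{Var}W$ in probability. Lemmas 6 and 7(a) show that this limit is positive. Overlap also gives $\tau>0$.

**Individual test points.** In Lemma 2 we have
$$w_j=\frac4{(j+1)j(j-1)},\qquad S_j[h_k]=\sum_{m=k+1}^j(z_m-z_{j+1}),\qquad S_j[h_k-h_l]=\sum_{m=k+1}^{\min(j,l)}(z_m-z_{j+1}).$$
Let $\pi_p=\eta_{Y'_p}(X'_p)$ and $\Delta_p=\max_{i\in N_{p,M}}|\eta_{Y'_p}(X_i)-\pi_p|$. By continuity, $\mathbb E\Delta_p\to0$.

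Given $\mathcal F$, the $z_m$ are independent Bernoulli variables. So for $j<M$, a sum of the above form with $m$ terms has conditional second moment $m(m+1)\big(\pi_p(1-\pi_p)+O(\Delta_p)\big)$. The terms $j\ge M$ add $O(\log\log n)$ to $\|\Psi_p^{k\circ}\|^2$ and $o(1)$ to $\|D_p^\circ\|^2$. The equality in Lemma 5 and the law of large numbers give
$$\frac1t\sum_p\|\Psi_p^{k\circ}\|^2=(4\tau+o_P(1))\log n,\qquad\frac1t\sum_p\|D_p^\circ\|^2=4\tau\kappa(k,l)+o_P(1).$$
By (6), $\|\bar D^\circ\|^2=O_P(1/n)=o_P(1/t)$. Lemma 4 now yields
$$\|\Psi^{k\circ}\|^2=(1+o_P(1))\Big(\frac{4\tau\log n}t+2\operatorname{Var}W\Big),\qquad\|D^\circ\|^2=\frac{4\tau\kappa(k,l)+o_P(1)}t .$$

**The cross term.** By Lemma 2, $|\langle D_p^\circ,\Psi_p^{l\circ}\rangle|\le\sum_jw_j\,l\,j\le C$. By (6) and (7), $\mathbb E|\langle D_1^\circ,\Psi_2^{l\circ}\rangle|\le Cn^{-1/2}$. Hence
$$\langle D^\circ,\Psi^{l\circ}\rangle^2=O_P(t^{-2}+n^{-1})=o_P(1/t).$$

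Since $\|\Psi^{l\circ}\|^2\gtrsim_P1$, the second formula in (2) gives
$$1-\rho_2^2=\frac{\|D^\circ\|^2-\langle D^\circ,\Psi^{l\circ}\rangle^2/\|\Psi^{l\circ}\|^2}{\|\Psi^{k\circ}\|^2}=\frac{2\kappa(k,l)+o_P(1)}{2\log n+t\operatorname{Var}(W)/\tau}.$$
By Theorem 1, $1+\rho_2\to2$ in probability. Dividing by $1+\rho_2$ completes the proof. ∎
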